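# Regularized ResNets and Transformers Reduce Exactly to Unconstrained Features at Finite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Súkeník, Lampert and Mondelli proved that the global optima of ResNets and transformers with LayerNorm and weight decay approach those of an unconstrained features model, and hence neural collapse, as the depth tends to infinity. We show that in the same model no limit is needed. With $N$ samples, width at least $3$ and $N+\lfloor\log_2N\rfloor+2$ blocks, the two problems have the same optimal value, for every dataset, continuous loss and regularization strength. For ResNets they also have the same optimal classifiers and features, so collapse is exact. For transformers, every minimizing sequence converges to the unconstrained optima, and we determine when a minimizer exists. The results include blocks with two linear layers under constant regularization, which were left open. For such blocks, $K$ outputs and width $d\ge16(K+1)$, the optimal values agree already at depth $O(1+KN/d^2)$, and this order is optimal for general losses.

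## 1 Introduction

Neural collapse (NC) is a pattern that Papyan, Han and Donoho [1] observed in the last layer of trained classifiers. The features of each class merge into one point, these points form a regular simplex, and the rows of the classifier align with them. Most explanations use the unconstrained features model (UFM) [2, 3], which replaces the hidden layers by free variables. This discards both the data and the cost of producing the features, so one has to ask when the UFM describes a network trained end to end.

The strongest answer we know for modern architectures is due to Súkeník, Lampert and Mondelli [4]. They consider post-LayerNorm ResNets and transformers, with weight decay on all parameters except biases and embeddings. Their main theorem says that, with one linear layer per MLP block, the global optima converge to those of a generalized UFM (GUFM) as the depth $L$ grows. For cross entropy (CE) and mean squared error (MSE), they report the rate $\tilde O(L^{-1/2})$, with constants that depend on the data. With two linear layers per block, they need the hidden regularization to be $o(1/\log L)$.

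We replace this limit by an identity that holds at an explicit depth, independent of the geometry of the data. Our contributions are as follows.

- **Exact reduction.** For $L\ge N+\lfloor\log_2N\rfloor+2$, the optimal classifier–feature pairs of a ResNet are exactly the GUFM optima. For transformers, the optimal values and the sets of nearly optimal pairs coincide (Theorem 4.3). Under CE or MSE, $N+3$ blocks suffice.
- **Weaker assumptions.** This holds with one or two linear layers per block and any regularization strength. Width $3$ suffices, whereas the theorems of [4] assume width $4$ for ResNets and $2V+2$ for transformers with vocabulary size $V$.
- **Sublinear depth in wide networks.** The optimal values agree at depth $20(K+1)N/d^2+8$ for two-layer blocks, and at depth $O(KN/d^2+(KN)^{1/3}+K)$ for one-layer blocks (Theorem 4.6).
- **Lower bounds.** For ResNets, the term $KN/d^2$ is necessary for general losses. At fixed width, an exactly collapsed minimizer needs depth linear in $N$ for almost every dataset (Theorem 4.7).

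The mechanism differs from that of [4], where the transport of the samples is spread over many blocks with small weights. We use blocks whose weight matrices are zero. Such a block adds a bias and normalizes, so it is a nonlinear map that weight decay does not penalize. We prove that about $N$ of these maps send any $N$ distinct points to any $N$ targets.

## 2 Related work

**Unconstrained features and end-to-end collapse.** NC is optimal in the UFM under CE [5] and MSE [6], while depth can favor other structures [7, 8]. End-to-end results cover shallow networks [9] and wide networks with linear heads [10]. We take our model and the GUFM from [4], which is the closest work. The cost of deep residual networks without normalization is studied in [11].

**Normalization and biases.** Ni et al. [12] showed that LayerNorm alternating with linear maps classifies $N$ points in $O(N)$ layers of width $3$. The ideas of using LayerNorm as the only nonlinearity, and of merging one pair of points per layer (Appendix C), come from their work. Their construction places rank-reducing linear maps between the normalizations. In our setting these would be penalized, and only translations are free.

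Normalization makes weight decay ineffective on scale-invariant layers [13]. A residual branch is not scale invariant, so that argument does not apply here. Expressivity with frozen random weights and trained biases or normalization parameters is studied in [14, 15].

**Interpolation.** Theorem 4.6 uses the memorization theorem of Yun, Sra and Jadbabaie [16], and it erases intermediate results as in reversible computation [17]. Our lower bounds are dimension counts in the spirit of Sontag [18]. Appendix C follows the Lie bracket approach to controlling finitely many points [19, 20]; see [21] for a recent finite-depth version.

## 3 Preliminaries

**Notation.** Let $d$ be the width and $\sigma$ the ReLU. Let $E=\mathbf 1^\perp\subset\mathbb R^d$, let $P$ be the orthogonal projection onto $E$, and let $\mathbb S$ be the unit sphere of $E$. LayerNorm is
$$\mathrm{LN}(v)=\sqrt d\,Pv/\|Pv\|.$$
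We optimize over parameters for which every normalization is defined on the training data.

There are $N$ samples. For a ResNet, they are the columns of $X_0\in\mathbb R^{d_0\times N}$. For a transformer, a sample is a position in a training sequence, identified with its context $(v_1,\dots,v_t)\in\{1,\dots,V\}^t$. Samples may repeat.

**ResNets and transformers.** A one-layer or two-layer MLP sub-block is, respectively,
$$\mathrm{MLP}(x)=x+\sigma(Ux+b),\qquad \mathrm{MLP}(x)=x+U_2\sigma(U_1x+b_1)+b_2,$$
with $d\times d$ matrices.

**Definition 3.1.** An $L$-block *ResNet* applies $x\mapsto\mathrm{LN}(W_0x+b_0)$, followed by $\mathrm{LN}\circ\mathrm{MLP}_l$ for $l=1,\dots,L$.

An $L$-block *transformer* adds a token embedding to a position embedding and applies $\mathrm{LN}$. It then applies $\mathrm{LN}\circ\mathrm{MLP}_l\circ\mathrm{LN}\circ\mathrm{ATTN}_l$ for $l=1,\dots,L$. Here
$$\mathrm{ATTN}(Z)=Z+W_{VO}Z\,\mathrm{softmax}\big(M+Z^TW_{QK}Z/\sqrt d\big),$$
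and $M$ is the causal mask. The attention matrices may also be parametrized as $W_{VO}=W_OW_V$ and $W_{QK}=W_K^TW_Q$.

These are the architectures of [4], except that the depth of a ResNet is counted there as $L+1$. We write $H_\theta\in\mathbb R^{d\times N}$ for the final features. The output is $WH_\theta$ with $W\in\mathbb R^{K\times d}$; as in the GUFM, the readout has no bias.

**The training problem and the GUFM.** Let $\mathcal L:\mathbb R^{K\times N}\to[0,\infty)$ be a continuous loss, with the labels absorbed into the notation. Let $\mathcal H$ be the set of $d\times N$ matrices whose columns lie in $\sqrt d\,\mathbb S$ and agree on identical samples.

**Definition 3.2.** For $\lambda>0$, the GUFM minimizes
$$\mathcal F(W,H)=\mathcal L(WH)+\tfrac\lambda2\|W\|_F^2\qquad\text{over }W\in\mathbb R^{K\times d},\ H\in\mathcal H.$$
Its optimal value is $\mathcal F^*$ and its set of minimizers is $\mathcal M^{\rm GUFM}$.

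The sublevel sets of $\mathcal F$ are compact, so $\mathcal M^{\rm GUFM}$ is nonempty and compact. Let $R(\theta)$ be the sum of the squared Frobenius norms of all MLP and attention weight matrices. For $\mu>0$, the training objective is
$$\mathcal J_L(\theta)=\mathcal F(W,H_\theta)+\tfrac\mu2R(\theta).\tag{1}$$
The main theorem of [4] concerns $\mu=\lambda$. We write $\mathcal J_L^*$ for the infimum of (1), and $\tilde{\mathcal M}_L$ for the set of pairs $(W,H_\theta)$ given by its global minimizers. Since $H_\theta\in\mathcal H$, we always have $\mathcal J_L^*\ge\mathcal F^*$.

**Neural collapse.** Our statements about collapse use the following setting.

**Assumption 3.3.** The loss is CE or MSE with one-hot labels. There are $K\ge2$ classes of equal size, identical samples have the same label, and $d\ge K+1$.

We call $(W,H)$ *collapsed* if there are $u_1,\dots,u_K\in\mathbb S$ and $\alpha>0$ such that:

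- every feature of class $k$ equals $\sqrt d\,u_k$ (NC1);
- for $k\ne l$, $\langle u_k,u_l\rangle$ equals $-1/(K-1)$ under CE and $0$ under MSE (NC2);
- the $k$-th row of $W$ is $\alpha u_k^T$ (NC3).

## 4 Main results

### 4.1 Consequences of reaching the GUFM value

Once the two optimal values agree, every nearly optimal network gives a nearly optimal solution of the GUFM.

**Lemma 4.1.** *Suppose that $\mathcal J_L^*=\mathcal F^*$. If $\mathcal J_L(\theta)\le\mathcal J_L^*+\epsilon$, then $\mathcal F(W,H_\theta)\le\mathcal F^*+\epsilon$ and $R(\theta)\le2\epsilon/\mu$. In particular, $\tilde{\mathcal M}_L\subseteq\mathcal M^{\rm GUFM}$. Along every minimizing sequence, the distance from $(W,H_\theta)$ to $\mathcal M^{\rm GUFM}$ tends to zero.*

*Proof.* By (1), $\mathcal J_L(\theta)-\mathcal J_L^*$ is the sum of the nonnegative terms $\mathcal F(W,H_\theta)-\mathcal F^*$ and $\mu R(\theta)/2$. Along a minimizing sequence, the pairs stay in a compact sublevel set of $\mathcal F$, and each of their limit points minimizes $\mathcal F$. ∎

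For CE and MSE, the GUFM has already been solved.

**Lemma 4.2** ([4, Section 4.1]). *Under Assumption 3.3, every element of $\mathcal M^{\rm GUFM}$ is collapsed.*

### 4.2 The reduction is exact at linear depth

For transformers, call $H\in\mathcal H$ *local* if each of its columns depends only on the last token and the position of the sample.

**Theorem 4.3.** *Consider a ResNet or transformer with one-layer or two-layer MLP sub-blocks. Let the data, the continuous loss and $\lambda,\mu>0$ be arbitrary. Assume that*
$$d\ge3,\qquad L\ge N+\lfloor\log_2N\rfloor+2.$$
*Then $\mathcal J_L^*=\mathcal F^*$ and, for every $\epsilon>0$,*
$$\{(W,H_\theta):\mathcal J_L(\theta)<\mathcal J_L^*+\epsilon\}=\{(W,H):H\in\mathcal H,\ \mathcal F(W,H)<\mathcal F^*+\epsilon\}.\tag{2}$$
*Moreover:*

*(a) for ResNets, $\tilde{\mathcal M}_L=\mathcal M^{\rm GUFM}$;*

*(b) for transformers, $\tilde{\mathcal M}_L=\{(W,H)\in\mathcal M^{\rm GUFM}:H\text{ is local}\}$.*

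The main theorem of [4] states that $\tilde{\mathcal M}_L\setminus\mathcal M^{\rm GUFM}$ approaches $\mathcal M^{\rm GUFM}$ as $L\to\infty$. Theorem 4.3 shows that this set is empty beyond a depth that depends only on $N$.

The width cannot be lowered. For $d=2$, LayerNorm takes two values, so a ResNet sees its input only through the sign of one affine function.

The proof rests on a geometric statement. For $p\in E$, define the *central projection*
$$\Pi_p:\mathbb S\setminus\{p\}\to\mathbb S,\qquad \Pi_p(x)=\frac{x-p}{\|x-p\|}.$$

**Proposition 4.4.** *Let $d\ge3$. Let $x_1,\dots,x_N\in\mathbb S$ be distinct, and let $y_1,\dots,y_N\in\mathbb S$ be arbitrary. Suppose that $c\in\mathbb S$ and an integer $k\ge1$ satisfy $\angle(c,y_i)<(1-2^{-k})\pi$ for all $i$. Then some composition of $N+k+1$ central projections maps $x_i$ to $y_i$ for every $i$. Such a $c$ always exists for $k=\lfloor\log_2N\rfloor+1$.*

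*Proof sketch.* Place the center $p$ very close to one of the points. The direction from $p$ to that point can be chosen freely, while the directions to all other points barely depend on this choice. One projection therefore repositions one point and applies an almost fixed injective map to the rest. After doing this once for each point, we can approximately reach every configuration inside some open set. Brouwer's theorem removes the error. The last $k+1$ projections expand this open set until it covers the targets.

A block with zero weight matrices implements any central projection, which gives Theorem 4.3 for ResNets. In a transformer, an arbitrarily weak attention layer makes distinct contexts distinct as points. The depth in Proposition 4.4 does not depend on how close these points are. Complete proofs are in Appendix A. ∎

**Corollary 4.5.** *Let Assumption 3.3 hold and let $L\ge N+3$. For ResNets, global minimizers exist and all of them are exactly collapsed. For both architectures, $(W,H_\theta)$ converges to the set of collapsed pairs along every minimizing sequence.*

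We add three remarks.

**Two-layer blocks with constant regularization.** Appendix C of [4] argues informally that collapse is not approached in this regime. The argument bounds the displacement produced by a block by its weight cost. That bound omits the unpenalized bias $b_2$. Corollary 4.5 shows that, for the objective as defined, collapse does occur and is exact.

**Transformers may have no minimizer.** Under Assumption 3.3, suppose that two samples share their last token and position but have different labels. Then no collapsed $H$ is local, so $\tilde{\mathcal M}_L$ is empty at the depths of Theorem 4.3. A statement about exact minimizers is then vacuous, whereas (2) describes all nearly optimal pairs.

**Conditioning.** The construction above normalizes vectors of very small variance. Exact optimality does not depend on this. For ResNets with $d\ge4$, Appendix C gives exact minimizers, at a finite data-dependent depth, in which every block divides by a standard deviation between $1/2$ and $4$.

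### 4.3 Wide architectures reach the GUFM value at sublinear depth

The construction for Theorem 4.3 uses no MLP weights. Using them at vanishing cost reduces the depth considerably.

**Theorem 4.6.** *Consider a ResNet or transformer with $d\ge16(K+1)$. Let the data, the continuous loss and $\lambda,\mu>0$ be arbitrary. Then $\mathcal J_L^*=\mathcal F^*$ in each of the following cases.*

*(a) The MLP sub-blocks have two layers, and*
$$L\ge\frac{20(K+1)N}{d^2}+8.$$

*(b) The MLP sub-blocks have one layer, and for some integer $w$ with $4(K+1)\le w\le d/4$,*
$$L\ge\frac{16(K+1)N}{w^2}+6w+9.$$

Taking the admissible $w$ closest to $(KN)^{1/3}$ in (b) gives depth $O(KN/d^2+(KN)^{1/3}+K)$. Under Assumption 3.3, Lemmas 4.1 and 4.2 show that every minimizing sequence collapses at these depths. For example, with $N=50{,}000$ and $K=10$, part (a) asks for $50$ blocks of width $512$.

*Proof sketch.* We divide the residual stream into groups of coordinates held at scales $1,\tau,\tau^2,\dots$. A block that reads from larger scales and writes to a smaller one needs weights that vanish with $\tau$. An entire interpolating ReLU network can thus be run at arbitrarily small cost, leaving a tiny copy of the desired features. Two central projections approximately delete any chosen direction at no cost. Once the input and the intermediate results are deleted, normalization restores the features to full size. ∎

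### 4.4 The dependence on the sample size is optimal

**Theorem 4.7.** *Consider a ResNet with either type of block.*

*(a) Let the samples be distinct and let $d\ge K+2$. If*
$$2d(d+1)L<KN-d(d_0+K+1),$$
*then $\mathcal J_L^*>\mathcal F^*$ for some loss $\mathcal L(Z)=\kappa\|Z-Z_0\|_F^2$ with $\kappa>0$ and $Z_0\in\mathbb R^{K\times N}$.*

*(b) Fix balanced labels with $K\ge3$ classes, CE or MSE loss, and $d\ge K+1$. If*
$$(d-1)L<N-K-2(d_0+1),$$
*then $\tilde{\mathcal M}_L\cap\mathcal M^{\rm GUFM}=\emptyset$ for Lebesgue-almost every $X_0$.*

Part (a) matches Theorem 4.6(a) up to an absolute constant when $KN\ge2d(d_0+K+1)$. Part (b) shows that, for fixed $d$, $d_0$ and $K$, exactly collapsed minimizers first appear at depth $\Theta(N)$.

Reaching the GUFM value and attaining it are different thresholds. In the setting of (b), take two-layer blocks, $d\ge21(K+1)$ and $N$ large. There is then a range of depths satisfying both Theorem 4.6(a) and Theorem 4.7(b). In this range, for almost every dataset, all minimizing sequences collapse but no minimizer exists.

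## 5 Conclusion

For the regularized post-LayerNorm architectures of [4], the unconstrained features model gives the exact optimal value at finite depth. With two-layer blocks, this happens as soon as the number of parameters is of the order needed to fit arbitrary outputs. Beyond these depths, weight decay on the hidden layers does not bias the optimal training features.

Our results concern global optimality and do not say which solutions gradient descent finds. As in [4], LayerNorm has no stabilizing constant. Exact collapse also relies on post-normalization and unpenalized biases, as Appendix B shows. Two quantitative questions remain open: the factor of $d$ between Corollary 4.5 and Theorem 4.7(b), and whether the term $(KN)^{1/3}+K$ is needed for one-layer blocks.

## Appendix A. Deferred proofs

### A.1 Proof of Proposition 4.4

We use a standard consequence of Brouwer's fixed point theorem.

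**Lemma A.1.** *Let $\Psi$ be a homeomorphism from a space $\Omega$ onto an open subset of the product $\mathbb S^N$, and let $z\in\Psi(\Omega)$. There are a compact set $A\subset\Omega$ and $\delta>0$ such that every continuous $\Psi':A\to\mathbb S^N$ with $\sup_A\|\Psi'-\Psi\|<\delta$ takes the value $z$.*

*Proof.* Take a chart $\chi$ defined on an open subset of $\Psi(\Omega)$, with $\chi(z)=0$ and with image containing the closed unit ball $B$. Put $A=\Psi^{-1}(\chi^{-1}(B))$. For small $\delta$, the map $f=\chi\circ\Psi'\circ\Psi^{-1}\circ\chi^{-1}$ is defined on $B$ and satisfies $\|\zeta-f(\zeta)\|\le1$. So $\zeta\mapsto\zeta-f(\zeta)$ has a fixed point in $B$, and $f$ vanishes there. ∎

**Step 1: $N$ projections reach every configuration in some open set.**

For $q\in\mathbb S$, the map $\Pi_q$ is a homeomorphism from $\mathbb S\setminus\{q\}$ onto the open hemisphere $\{y:\langle y,q\rangle<0\}$. Its inverse is $y\mapsto q-2\langle q,y\rangle y$. Define
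$$G_0=\mathrm{id},\qquad q_i=G_{i-1}(x_i),\qquad G_i=\Pi_{q_i}\circ G_{i-1}.$$
By induction, $G_i$ is a homeomorphism from $\mathbb S\setminus\{x_1,\dots,x_i\}$ onto an open subset of $\mathbb S$. Put $O=\mathbb S\setminus\{x_1,\dots,x_N\}$ and $\mathcal U=G_N(O)$.

For $w=(w_1,\dots,w_N)\in O^N$ and $\epsilon>0$, define
$$\Phi_0=\mathrm{id},\qquad p_i=\Phi_{i-1}(x_i)-\epsilon\,G_i(w_i),\qquad\Phi_i=\Pi_{p_i}\circ\Phi_{i-1}.$$
Fix a compact set $A\subset O^N$. We claim that, for small $\epsilon$, all $\Phi_i(x_j)$ are defined and continuous in $w\in A$, and that uniformly on $A$,
$$\lim_{\epsilon\to0}\Phi_i(x_j)=\begin{cases}G_i(w_j),&j\le i,\\ G_i(x_j),&j>i.\end{cases}\tag{3}$$

This is clear for $i=0$. Assume it for $i-1$. Then $p_i\to q_i$ uniformly.

- For $j=i$, the choice of $p_i$ gives $\Phi_i(x_i)=G_i(w_i)$ exactly.
- For $j\ne i$, the limit of $\Phi_{i-1}(x_j)$ is $G_{i-1}(w_j)$ or $G_{i-1}(x_j)$. Since $G_{i-1}$ is injective and $w_j,x_j\ne x_i$, these limits lie in a compact subset of $\mathbb S\setminus\{q_i\}$. The map $(p,x)\mapsto\Pi_p(x)$ is uniformly continuous where $\|x-p\|$ is bounded below, and (3) follows.

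The map $\Psi(w)=(G_N(w_j))_j$ is a homeomorphism from $O^N$ onto $\mathcal U^N$. By (3) and Lemma A.1, every $(z_1,\dots,z_N)\in\mathcal U^N$ equals $(\Phi_N(x_j))_j$ for some $w$ and $\epsilon$. The $z_j$ need not be distinct.

**Step 2: one projection maps $\mathcal U$ over a neighborhood of $c$.**

Since $\mathcal U$ is nonempty and open, it contains a point $a$ with $\langle a,c\rangle\ne0$. We have $\Pi_{a-c}(a)=c$. The differential of $\Pi_{a-c}$ at $a$ is $v\mapsto v-\langle v,c\rangle c$. It is injective on the tangent space $E\cap a^\perp$, because this space does not contain $c$. By the inverse function theorem, the image of $\mathcal U$ contains a closed cap around $c$ of some angular radius $\phi_0\in(0,\pi)$.

**Step 3: $k$ projections expand this cap over the targets.**

For $0<s<1$, the map $\Pi_{sc}$ preserves each half great circle from $c$ to $-c$. It changes the angle $\phi$ from $c$ into
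$$\psi_s(\phi)=\arg(e^{\mathrm i\phi}-s)\in[0,\pi].$$
This function is continuous and $\psi_s(0)=0$. It extends continuously in $(s,\phi)$ to $s=1$, $\phi\in(0,\pi)$, where it equals $(\pi+\phi)/2$. Its $k$-th iterate therefore satisfies
$$\lim_{s\to1}\psi_s^{\circ k}(\phi_0)=\pi-2^{-k}(\pi-\phi_0)>(1-2^{-k})\pi.$$
Take $s$ close to $1$. By the intermediate value theorem on each half great circle, every $y_j$ has a preimage in the cap under $\Pi_{sc}^{\circ k}$. By Step 2, it has a preimage $z_j\in\mathcal U$ under $\Pi_{sc}^{\circ k}\circ\Pi_{a-c}$. Step 1 sends each $x_j$ to $z_j$. In total we have used $N+1+k$ projections.

**Step 4: the choice of $c$.**

Let $k=\lfloor\log_2N\rfloor+1$. For $N=1$, take $c=y_1$. Otherwise $k\ge2$. Fix a great circle. The closed cap of radius $2^{-k}\pi$ around $y_j$ meets it in an arc of length at most $2\pi2^{-k}$. Since $N<2^k$, some point of the circle lies outside all these caps. Take $c$ to be its antipode. ∎

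### A.2 Proofs of Theorem 4.3 and Corollary 4.5

Call the part of a network before its first MLP sub-block the *stem*. An attention layer with zero weights is the identity, and $\mathrm{LN}\circ\mathrm{LN}=\mathrm{LN}$. In our constructions, all attention layers after the first are zero. Both architectures then consist of a stem followed by $L$ maps $\mathrm{LN}\circ\mathrm{MLP}_l$, which act on each sample separately.

**Lemma A.2.** *With zero weight matrices, the maps $\mathrm{LN}\circ\mathrm{MLP}$ on $\sqrt d\,\mathbb S$ are exactly the maps $\sqrt d\,x\mapsto\sqrt d\,\Pi_p(x)$ with $p\in E$.*

*Proof.* The sub-block adds a constant vector $a$, equal to $\sigma(b)$ or $b_2$. We have $\mathrm{LN}(\sqrt d\,x+a)=\sqrt d\,\Pi_p(x)$ with $p=-Pa/\sqrt d$. Conversely, given $p$, take the bias $-\sqrt d\,p+t\mathbf 1$, with $t$ large enough to make all its entries positive. ∎

Since $\Pi_0$ is the identity, a construction can be padded to any larger depth at no cost.

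**Lemma A.3.** *Let $d\ge3$. There is a stem that maps sample $i$ to $\mathrm{LN}(e_1+\xi_ie_2)$ for some $\xi_i\in\mathbb R$, and maps distinct samples to distinct points. Its contribution to $R$ is zero for ResNets and can be made arbitrarily small for transformers. There is also a transformer stem of zero cost that separates all distinct pairs of last token and position.*

*Proof.* The vectors $Pe_1$ and $Pe_2$ are linearly independent. Let $e=Pe_2/\|Pe_2\|$, and let $c$ be the normalized component of $Pe_1$ orthogonal to $e$. Then $\xi\mapsto\mathrm{LN}(e_1+\xi e_2)$ is a bijection from $\mathbb R$ onto the half circle
$$\{\sqrt d\,(c\cos\phi+e\sin\phi):|\phi|<\pi/2\}.$$
For a ResNet, take $b_0=e_1$ and $W_0=e_2a^T$, where $x\mapsto\langle a,x\rangle$ separates the distinct samples.

For a transformer, embed token $v\in\{1,\dots,V\}$ as $ve$ and position $t$ as $c+\beta_te$. After normalization, their sum lies on the half circle at angle $\phi_{v,t}=\arctan(v+\beta_t)$. Set the query and key weights to zero. Take $W_{VO}=\gamma I$, or $W_O=W_V=\sqrt\gamma\,I$, with $\gamma\ge0$. The cost is $d\gamma^2$ or $2d\gamma$.

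Attention then adds $\gamma$ times the average over the context. The result lies in the span of $c$ and $e$ and has a positive $c$-coordinate. For the context $(v_1,\dots,v_t)$, its angle is
$$\phi_{v_t,t}+\frac\gamma t\sum_{s<t}\sin(\phi_{v_s,s}-\phi_{v_t,t})+O(\gamma^2).\tag{4}$$
For almost every $\beta$, the angles $\phi_{v,t}$ are all distinct. With $\gamma=0$, this proves the last assertion.

Now take two contexts $v,v'$ with the same length $t$ and the same last token, which differ at a position $s_0<t$. The difference of their sums in (4) is a real analytic function of $\beta$. Set $\beta_t=-v_t$ and let $\beta_s\to\infty$ for $s\notin\{s_0,t\}$. The difference tends to
$$\sin\arctan(v_{s_0}+\beta_{s_0})-\sin\arctan(v'_{s_0}+\beta_{s_0})\ne0.$$
Hence it is nonzero for almost every $\beta$.

There are finitely many pairs of contexts, so one $\beta$ works for all of them. Any two distinct contexts then differ in the constant or the linear term of (4). They are therefore separated for all sufficiently small $\gamma>0$. ∎

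*Proof of Theorem 4.3.* Fix $H\in\mathcal H$ and use the stem of Lemma A.3. Apply Proposition 4.4 to its distinct outputs, with the corresponding columns of $H$ as targets, all divided by $\sqrt d$. By Lemma A.2, we obtain $H_\theta=H$ at no further cost.

Thus every $H\in\mathcal H$ is realized with $R=0$ by a ResNet, and with arbitrarily small $R$ by a transformer. Together with (1), this gives $\mathcal J_L^*=\mathcal F^*$ and (2). With Lemma 4.1, it also gives (a).

For (b), Lemma 4.1 shows that a minimizer has $(W,H_\theta)\in\mathcal M^{\rm GUFM}$ and $R(\theta)=0$. All its attention layers are identities, so $H_\theta$ is local. Conversely, a local $H$ is realized with $R=0$ by the zero-cost stem of Lemma A.3 followed by Proposition 4.4. ∎

*Proof of Corollary 4.5.* By Lemma 4.2, the targets of a GUFM optimum are $u_1,\dots,u_K$. Under CE, they span a space of dimension $K-1<d-1$, and we take $c\in\mathbb S$ orthogonal to it. Under MSE, we take $c=u_1$. In both cases $\angle(c,u_j)\le\pi/2<3\pi/4$, so Proposition 4.4 applies with $k=2$.

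The preceding construction therefore realizes this optimum with $N+3$ blocks. It gives $\mathcal J_L^*=\mathcal F^*$, and for ResNets the value is attained. Lemmas 4.1 and 4.2 finish the proof. ∎

### A.3 Proof of Theorem 4.6

We use the following result.

**Theorem A.4** ([16, Theorem 3.1]). *Given $N$ distinct inputs and any targets in $[-1,1]^r$, a fully connected ReLU network with biases and two hidden layers of widths $q$ and $w$ can fit them exactly, provided that $4\lfloor q/4\rfloor\lfloor w/(4r)\rfloor\ge N$.*

Put $r=K+1\ge2$. In case (b), $w$ is given. In case (a), set $w=d-r-4$, so that $w\ge d-3r\ge13d/16$. In both cases $w\ge4r$, and hence $\lfloor w/(4r)\rfloor\ge w/(8r)$. Theorem A.4 therefore applies with
$$q=4\lceil2rN/w\rceil\le8rN/w+4.$$

**Step 1: coordinates and targets.**

Let $I_0=\{1,2\}$, and choose disjoint sets $I_1,I_2,I_3,I_4\subset\{3,\dots,d-1\}$ with $|I_2|=w$ and $|I_4|=r+1$. In case (a), $I_1$ and $I_3$ are empty. In case (b), each has $w$ elements, which is possible since $3w+r+4\le4w\le d$. We say that the coordinates in $I_\ell$ have *level* $\ell$. Let $E_{\rm out}$ be the $r$-dimensional space of zero-sum vectors supported on $I_4$.

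Some GUFM optimum has all its features in $E_{\rm out}$. To see this, take any optimum $(W,H)$. Replacing $W$ by $WP$, we may assume that its row space $T$ lies in $E$. Choose a unit vector $u\in E\cap T^\perp$. Replace each feature $h$ by $h_T+\|h-h_T\|u$, where $h_T$ is its projection onto $T$. This preserves feasibility and $WH$. The features now span at most $r$ dimensions. An orthogonal map of $E$, applied to the features and to the rows of $W$, moves the features into $E_{\rm out}$.

Fix such an optimum, with features $\sqrt d\,y_i$, and fix a stem from Lemma A.3. Identify $E_{\rm out}$ with $\mathbb R^r$ through an orthonormal basis. Theorem A.4 gives
$$y_i=C\,\sigma\big(Bg(\xi_i)+b\big)+b',\qquad g(\xi)=\sigma(a\xi+a')\in\mathbb R^q.\tag{5}$$

**Step 2: computing (5) without normalization.**

Start from $v=e_1+\xi e_2$. Since $v_1=1$ throughout, constants can be supplied by reading $v_1$. In particular, $g(\xi)=\sigma(av_2+a'v_1)$.

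In case (a), we use instructions of the form $v\mapsto v+M_2\sigma(M_1v)$, each with at most $d$ neurons.

1. With $\lceil q/d\rceil$ instructions, add $Bg(\xi)$ to $v_{I_2}$.
2. With one instruction, add $C\sigma(v_{I_2}+bv_1)+b'\sigma(v_1)$ to $v_{I_4}$.
3. With $\lceil q/d\rceil$ instructions, subtract $Bg(\xi)$ from $v_{I_2}$.

In case (b), we use instructions of the forms $v\mapsto v+\sigma(Mv)$ and $v\mapsto v+Mv$. Split $g$ into $n=\lceil q/w\rceil$ pieces $g_1,\dots,g_n\in\mathbb R^w$, padding with zeros. Write $Bg=\sum_jB_jg_j$ and put $B_{n+1}=0$.

1. For $j=1,\dots,n$, add $g_j(\xi)$ to $v_{I_1}$, and then add $(B_j-B_{j+1})v_{I_1}$ to $v_{I_2}$. Afterwards,
$$v_{I_2}=\sum_{j=1}^n(B_j-B_{j+1})(g_1+\dots+g_j)=Bg(\xi).$$
2. Add $\sigma(v_{I_2}+bv_1)$ to $v_{I_3}$.
3. Add $Cv_{I_3}+b'v_1$ to $v_{I_4}$.

In both cases, sample $i$ ends with $y_i$ on the coordinates $I_4$. Every instruction writes to a single level and reads only from lower levels. Coordinate $d$ stays zero.

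**Step 3: making the weights small.**

For $0<\tau<1$, let $S$ be the diagonal matrix with entries $\tau^\ell$ on $I_\ell$ and $1$ elsewhere. In a one-layer instruction, replace $M$ by $SMS^{-1}$, which is $O(\tau)$. In a two-layer instruction writing to level $\ell$, replace $M_1$ and $M_2$ by
$$\tau^{\ell-1/2}M_1S^{-1}\qquad\text{and}\qquad\tau^{1/2}M_2.$$
Both are $O(\tau^{1/2})$. The initial state is fixed by $S$. By positive homogeneity of $\sigma$, the new instructions produce $Sv$ wherever the old ones produced $v$.

**Step 4: inserting the normalizations.**

Multiply each of the new matrices $M$ and $M_1$ on the right by $I-\mathbf 1e_d^T$. This changes nothing on states with $v_d=0$, and it preserves the bounds of Step 3. Each instruction now has the form $v\mapsto v+f(v)$, where $f$ is positively homogeneous and $f(v+t\mathbf 1)=f(v)$ for all $t$. Therefore
$$\mathrm{LN}\big(\mathrm{LN}(v)+f(\mathrm{LN}(v))\big)=\mathrm{LN}(v+f(v)).$$
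All these normalizations are defined, because $v_1=1$ and $v_d=0$.

A linear instruction is implemented by a one-layer block with bias $t\mathbf 1$. For large $t$, we have $\sigma(Mx+t\mathbf 1)=Mx+t\mathbf 1$ on $\sqrt d\,\mathbb S$, and $\mathrm{LN}$ removes $t\mathbf 1$.

Each instruction is thus one block, and the total cost of these blocks is $O(\tau)$. After them, sample $i$ is represented by a positive multiple of $z_i+\tau^4y_i$. Here $z_i$ lies in the space $D$ spanned by the vectors $Pe_j$ with $j\in I_0$ in case (a), and with $j\in I_0\cup I_1\cup I_2\cup I_3$ in case (b). We have $D\perp E_{\rm out}$, because vectors in $E_{\rm out}$ have zero sum and vanish on these coordinates.

**Step 5: deleting $D$ at no cost.**

Fix $\tau$. For $c\in\mathbb S$, as $t\to\infty$,
$$\Pi_{-tc}(x)=c+\frac{x-\langle x,c\rangle c}{t}+O(t^{-2})$$
uniformly on $\mathbb S$. Hence
$$\Pi_c\circ\Pi_{-tc}(x)\longrightarrow\frac{x-\langle x,c\rangle c}{\|x-\langle x,c\rangle c\|}$$
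locally uniformly on $\mathbb S\setminus\{\pm c\}$.

Apply this pair of projections for each $c$ in an orthonormal basis of $D$. The limiting points keep a nonzero component in $E_{\rm out}$, so they never equal $\pm c$. As $t\to\infty$, the final features therefore converge to $\sqrt d\,y_i$.

By Lemma A.2, these blocks cost nothing. By continuity of $\mathcal L$, the difference $\mathcal J_L^*-\mathcal F^*$ is at most $\mu/2$ times the cost of the stem and the instructions. First let $\tau\to0$, and then let the cost of the stem tend to zero. This gives $\mathcal J_L^*=\mathcal F^*$.

**Step 6: counting blocks.**

In case (a), the number of blocks is
$$2\lceil q/d\rceil+1+4\le\frac{16rN}{wd}+\frac8d+7\le\frac{20rN}{d^2}+8.$$
In case (b), since $w\ge8$, it is
$$2\lceil q/w\rceil+2+2(3w+2)\le\frac{16rN}{w^2}+6w+9.\qquad∎$$

### A.4 Proof of Theorem 4.7

We use three standard facts about semialgebraic sets [22]. Taking a closure preserves dimension. A semialgebraic map does not increase dimension. A set that maps to a set of dimension $a$, with fibers of dimension at most $b$, has dimension at most $a+b$.

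**Part (a).** The network has at most $2d(d+1)L+d(d_0+K+1)<KN$ parameters, and $\theta\mapsto WH_\theta$ is semialgebraic. So some $Z_0\in\mathbb R^{K\times N}$ has distance $\delta>0$ from all its outputs. For the loss $\kappa\|Z-Z_0\|_F^2$, this gives $\mathcal J_L^*\ge\kappa\delta^2$.

Now take orthonormal vectors $o_1,\dots,o_{K+1}\in E$ and a large $\alpha$. Let the rows of $W$ be $\alpha o_1^T,\dots,\alpha o_K^T$, and set
$$h_i=\alpha^{-1}\sum_{k=1}^K(Z_0)_{ki}\,o_k+t_io_{K+1},$$
with $t_i$ chosen so that $\|h_i\|=\sqrt d$. Then $WH=Z_0$, so $\mathcal F^*\le\lambda K\alpha^2/2$ for every $\kappa$. Taking $\kappa$ large proves (a).

**Part (b).** We first show that exact optimality forces the hidden weights to vanish.

**Lemma A.5.** *Let $\mathcal L$ be continuously differentiable. If $\theta$ minimizes (1) and $(W,H_\theta)\in\mathcal M^{\rm GUFM}$, then $R(\theta)=0$.*

*Proof.* Obtain $\theta_t$ by multiplying all parameters counted in $R$ by $1-t$. The features are locally Lipschitz in the parameters, so $H_{\theta_t}=H_\theta+O(t)$. They remain on the smooth manifold $\mathcal H$, on which $\mathcal F(W,\cdot)$ has a minimum at $H_\theta$. Thus $\mathcal F$ changes by $o(t)$, and
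$$\mathcal J_L(\theta_t)-\mathcal J_L(\theta)=-\mu tR(\theta)+o(t).$$
This is negative for small $t>0$ unless $R(\theta)=0$. ∎

Suppose that $\tilde{\mathcal M}_L\cap\mathcal M^{\rm GUFM}\ne\emptyset$. By Lemmas A.5, A.2 and 4.2, there is a map
$$x\mapsto\Phi\big(A\tilde x/\|A\tilde x\|\big),\qquad\tilde x=(x,1),\tag{6}$$
that is constant on each class and takes $K$ distinct values on the data. Here $A:\mathbb R^{d_0+1}\to E$ is linear, and $\Phi$ is a composition of $L$ central projections.

Let $\rho$ be the rank of $A$. Since $K\ge3$, we have $\rho\ge2$. For every orthogonal map $Q$ of $E$, we have $Q\circ\Pi_p=\Pi_{Qp}\circ Q$. We may therefore assume that the range of $A$ is a fixed $\rho$-dimensional subspace. The maps (6) are then described by $\rho(d_0+1)+(d-1)L$ parameters.

Fix these parameters. A ray meets $\mathbb S$ at most twice, so $\Phi$ has finite fibers. For a unit vector $u$ in the range of $A$, the set $\{x:A\tilde x\in\mathbb Ru\}$ is empty or affine of dimension $d_0-\rho+1$. So every fiber of (6) has codimension at least $\rho-1$.

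Once one sample of each class is chosen, each of the other $N-K$ samples must lie in a prescribed fiber. The datasets on which (6) is constant on each class thus form a set of dimension at most $Nd_0-(N-K)(\rho-1)$.

Now let the parameters vary and use $\rho\le2(\rho-1)$. The datasets in question lie in a semialgebraic set of dimension at most
$$Nd_0-(\rho-1)\big(N-K-2(d_0+1)\big)+(d-1)L<Nd_0.$$
The union over the finitely many values of $\rho$ has measure zero. ∎

## Appendix B. Alternative architectures

The asymptotic result of [4] also covers pre-LN ResNets. There, $\mathrm{LN}$ is applied after the embedding, at the input of each residual branch, and before the readout. Exact collapse does not extend to this variant, nor to the variant in which the biases of the blocks are included in $R$.

**Proposition B.1.** *Fix balanced labels with $K\ge3$ classes, CE or MSE loss, $d\ge K+1$ and $N>K+2d_0+d+1$. Consider a pre-LN ResNet, or a post-LN ResNet with penalized block biases. For almost every $X_0$, we have $\tilde{\mathcal M}_L\cap\mathcal M^{\rm GUFM}=\emptyset$ at every depth $L$.*

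*Proof.* The proof of Lemma A.5 applies unchanged, so a minimizer whose pair lies in $\mathcal M^{\rm GUFM}$ has $R=0$. In the pre-LN case, the blocks then add constant vectors with no normalization between them. Together with the final $\mathrm{LN}$, they form a single central projection. With penalized biases, all blocks are identities. In both cases the features have the form (6) with one projection. The dimension count above applies with $L=1$. ∎

## Appendix C. Exact minimizers with well-conditioned normalization

A block implementing $\Pi_p$ normalizes a vector whose standard deviation is $\|x-p\|$. We show that this quantity can be kept away from zero.

**Proposition C.1.** *Consider a ResNet with $d\ge4$, and let $(W,H)\in\mathcal M^{\rm GUFM}$. For all sufficiently large $L$, this pair is realized by a global minimizer whose blocks are central projections with centers satisfying $\|p\|\le1/2$ or $2\le\|p\|\le3$. In particular, every block divides by a standard deviation in $[1/2,4]$.*

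*Proof.* By Lemmas A.2 and A.3, it suffices to map distinct points of $\mathbb S$ to arbitrary targets with finitely many such projections.

**Merging.** Suppose that two of the current points have the same target. Choose $p$ on the line through them, with $2\le\|p\|\le3$. Then $\Pi_p$ merges the two points. No three points of a sphere are collinear, so the line through any other pair meets this line at most once. By avoiding finitely many values of $p$, we merge no other pair.

After repeating this, we may assume that the current tuple $x$ and the target tuple $y$ both lie in the manifold $\mathcal C\subset\mathbb S^m$ of $m$-tuples of distinct points. This manifold is connected, because $\dim\mathbb S\ge2$.

**Controllability by flows.** For $b\in\mathbb S$ and $k\ge0$, define the vector field
$$g_{b,k}(z)=\langle b,z\rangle^k\big(b-\langle b,z\rangle z\big)$$
on $\mathbb S$. The derivative of $\langle b,z\rangle$ along $g_{b,0}$ is $1-\langle b,z\rangle^2$. Hence, for $k\ge1$,
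$$[g_{b,0},g_{b,k}]=k\,(g_{b,k-1}-g_{b,k+1}).$$
The Lie algebra generated by $g_{b,0}$ and $g_{b,1}$ therefore contains $f(\langle b,z\rangle)g_{b,0}(z)$ for every polynomial $f$.

Let $b$ range over a countable dense subset of $\mathbb S$, and fix $(z_1,\dots,z_m)\in\mathcal C$. The vectors $b$ for which the numbers $\langle b,z_j\rangle$ are distinct span $E$. For each such $b$ and each $i$, Lagrange interpolation gives a field in the Lie algebra that equals $b-\langle b,z_i\rangle z_i$ at $z_i$ and vanishes at the other points. So the fields $g_{b,0}$ and $g_{b,1}$, acting on all $m$ points together, generate the full tangent space at every point of $\mathcal C$.

The Chow–Rashevskii theorem [23, Theorem 5.9] says that, under this condition on a connected manifold, any two points are joined by a finite composition of flows, with times of either sign. Thus the images of the countably many smooth maps
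$$\Psi(t_1,\dots,t_n)=e^{t_ng_n}\circ\dots\circ e^{t_1g_1}(x)$$
cover $\mathcal C$, where each $g_j$ is one of the fields $g_{b,0},g_{b,1}$. By Sard's theorem, one of these maps is a submersion at some point. Appending flows that lead from its value there to $y$, we obtain $\Psi$ and $t^*$ such that $\Psi(t^*)=y$ and $\Psi$ is a submersion at $t^*$. On a small piece $\Omega$ of a suitable affine subspace through $t^*$, the map $\Psi$ is a homeomorphism onto an open neighborhood of $y$.

**Replacing flows by projections.** Since $\|z+sb\|=1+s\langle b,z\rangle+O(s^2)$, we have, uniformly on $\mathbb S$,
$$\Pi_{-sb}(z)=z+s\,g_{b,0}(z)+O(s^2),\qquad\Pi_{sb}\circ\Pi_{-sb}(z)=z-s^2g_{b,1}(z)+O(|s|^3).$$
Complete $b=b_1$ to an orthonormal basis $b_1,\dots,b_{d-1}$ of $E$. Then $\sum_jg_{b_j,1}=0$. Composing the maps $\Pi_{sb_j}\circ\Pi_{-sb_j}$ over $j\ge2$ therefore gives $z+s^2g_{b,1}(z)+O(|s|^3)$.

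Consequently, for each generating field $g$ and small $h$ of either sign, there is a composition $T_h$ of central projections with
$$T_h(z)=z+hg(z)+O(|h|^{3/2}).$$
It depends continuously on $h$, and its centers have norm at most $|h|^{1/2}$. Flows over bounded times are uniformly Lipschitz, so summing the one-step errors gives $T_{t/\nu}^{\circ\nu}=e^{tg}+O(\nu^{-1/2})$, uniformly for bounded $t$.

Replace each flow in $\Psi$ by this approximation. The resulting maps are continuous and converge to $\Psi$ uniformly on compact subsets of $\Omega$. For large $\nu$, all their centers have norm at most $1/2$, and by Lemma A.1 they take the value $y$ exactly. ∎
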